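\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb R}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\dm}{d_{\min}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Multi-Swarm CBO for Any Number of Objectives]{Multi-Swarm Consensus-Based Optimization Finds Separated Pareto Points for Any Number of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the multi-swarm method of Klamroth, Stiglmayr and Totzeck, $K$ swarms minimize weighted sums of $p$ objectives while their weights repel each other. The known diversity theorem requires $p=2$, infinite inverse temperature, separated time scales, structural conditions on the front, and weights that are assumed to avoid the boundary of the simplex. We prove convergence to Pareto points with a prescribed minimal distance for every $p$, with repulsion among all pairs, arbitrary time scales and noise strength, and a finite but growing inverse temperature. We also prove confinement of the weights. For $p=2$ it holds under the sharp condition that the points fit on the front. For general $p$ and a bi-Lipschitz front we reach distances of order $1/K$ from all distinct initial weights, which is optimal, and of order $K^{-1/(p-1)}/\ln K$ from random ones, which is optimal up to the logarithm. For weak noise and a wide initial distribution, we obtain a long-time result for finite swarms at a constant inverse temperature.
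\end{abstract}

\maketitle

\section{Introduction}

A decision maker who balances cost, risk and quality is best served by a short list of optimal compromises that differ noticeably from each other. We study how such a list is produced for the problem
\begin{equation}\tag{MOP}
\min_{x\in\rr^d} f(x)=(f_1(x),\dots,f_p(x)),\qquad p\ge2 .
\end{equation}
A point $x$ is \emph{efficient} if there is no $x'$ with $f(x')\le f(x)$ componentwise and $f(x')\neq f(x)$. The images of the efficient points form the \emph{Pareto front}; see \cite{Ehr} for background. Let $\Lambda_0\subset\rr^p$ be the closed probability simplex and $\Lambda$ its relative interior. For $\lambda\in\Lambda$, minimizers of the \emph{weighted sum} $f_\lambda=\sum_i\lambda_if_i$ are efficient. Well-spread weights may nevertheless give badly spread points on the front \cite{DD}.

Consensus-based optimization (CBO) \cite{PTTM,CCTT} minimizes $f_\lambda$ without derivatives. Particles with distribution $\rho$ drift towards, and diffuse around, the weighted mean
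\[
v^\alpha_\lambda[\rho]=\frac{\int x\,\e^{-\alpha f_\lambda(x)}\dd\rho(x)}{\int \e^{-\alpha f_\lambda(x)}\dd\rho(x)},
\]
where $\alpha>0$ is the inverse temperature. The multi-swarm method (MSCBO) of Klamroth, Stiglmayr and Totzeck \cite{KST} runs $K$ such swarms and pushes two weights apart when the corresponding means have similar objective values. Their main result \cite[Theorem~5]{KST} concerns a smoothed version of the weight equation. It states that the swarms concentrate at efficient points whose images are at least a distance $\dm$ apart. It assumes $p=2$, $\alpha=\infty$, interaction between neighbours only, fast weights, and definiteness and symmetry of certain matrices built from the front. It also assumes that the weights stay in a compact subset of $\Lambda$. The case $\alpha<\infty$ is left open there. For $p\ge3$, a force of the same form appears as a heuristic in \cite{BHP,Bor}, and we know of no proof that it separates the points.

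The goal of this paper is such a proof. The obstacle is that the size of the force is computed in the objective space and its direction in the weight space, so there is no evident gradient structure. We use the sum of all pairwise distances of the logarithmic weights in place of an energy. Its growth controls the total force, whatever the front is and whatever the swarms report.

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which gives convergence and separation for all $p$, together with criteria for confinement. Corollary~\ref{cor:random} treats random initial weights, and Theorem~\ref{thm:attr} includes the attraction between neighbours used in \cite{KST}. Section~\ref{sec:fixed} deals with finite swarms and constant $\alpha$. We compare with other schemes in Section~\ref{sec:comparison} and close with open questions.

\section{MSCBO with repelling weights}\label{sec:main}

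\subsection{The dynamics}
Let $E=\{\mu\in\rr^p:\sum_i\mu_i=0\}$ and $\pi_i(\mu)=\e^{\mu_i}/\sum_j\e^{\mu_j}$. The map $\pi\colon E\to\Lambda$ is a Lipschitz homeomorphism. Swarm $k\in\{1,\dots,K\}$, $K\ge2$, has $N$ particles and the weight $\lambda^k=\pi(\mu^k)$. With the anisotropic noise of \cite{CJLZ}, the system is
\begin{align}
\dd X^{k,j}_t&=-(X^{k,j}_t-v^k_t)\dd t+\sigma\diag(X^{k,j}_t-v^k_t)\dd B^{k,j}_t,
\qquad v^k_t=v^{\alpha_t}_{\lambda^k_t}[\rho^k_t],\label{eq:swarm}\\
\tau\dot\mu^k&=\sum_{\ell\ne k}\phi(d_{k\ell})\,e_{k\ell},\qquad
d_{k\ell}=|f(v^k_t)-f(v^\ell_t)|,\qquad e_{k\ell}=\frac{\mu^k-\mu^\ell}{|\mu^k-\mu^\ell|}.\label{eq:weights}
\end{align}
Here $\sigma,\tau>0$. The Brownian motions and the initial positions are independent, and the latter have law $\rho_0$. The measure $\rho^k_t$ is the empirical measure of swarm $k$. In the mean-field case, written $N=\infty$, it is the law of a single particle. The initial weights are pairwise distinct. Should two weights ever meet, we keep all weights constant from then on.

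Equation \eqref{eq:weights} is the adaption rule of \cite[Section~2.2]{KST} with its objective-space force, taken repulsive and of finite range. We have centred the logarithmic weights, since adding a constant to all entries of $\mu$ does not change $\lambda$. Our assumptions are the following.

\begin{enumerate}[({A}1)]
\item $f$ is locally Lipschitz, and $f_i(x)\ge c_0|x|-c_1$ for all $i,x$ and some $c_0,c_1>0$.
\item For each $\lambda\in\Lambda_0$, the function $f_\lambda$ has a unique global minimizer $\bar x(\lambda)$.
\item $\phi\colon[0,\infty)\to[0,\infty)$ is Lipschitz, and $\phi(s)>0$ if and only if $s<\dm$, where $\dm>0$.
\item $\rho_0$ has a finite second moment, and its support contains $\bar x(\Lambda_0)$.
\end{enumerate}

We assume (A1)--(A3) throughout. By compactness and uniqueness, $\bar x$ is continuous. We write
\[
y(\lambda)=f(\bar x(\lambda)),\qquad Y=y\circ\pi,\qquad g(\lambda)=\min f_\lambda,\qquad b=\max_{\Lambda_0}|\bar x|.
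\]
The set $y(\Lambda_0)$ is the whole front. Indeed, unique minimizers are efficient. Conversely, let $z$ lie on the front and let $\lambda$ maximize $g(\lambda)-\lambda\cdot z$ on $\Lambda_0$. Since $g$ has gradient $y$, we get $y_i(\lambda)-z_i\le\lambda\cdot(y(\lambda)-z)\le0$ for all $i$, so $z=y(\lambda)$.

The schedule $t\mapsto\alpha_t$ is continuous and positive. We also admit $\alpha\equiv\infty$, which as in \cite{KST} means $v^k_t=\bar x(\lambda^k_t)$; then Peano's theorem provides solutions. For finite $\alpha$ and $N$, the coefficients are locally Lipschitz while the weights are distinct and have linear growth, so there is a global strong solution. For finite $\alpha$ and $N=\infty$, solutions are understood to have continuous means $v^k$. They exist locally by Schauder's theorem applied to the paths $v^k$, and can be continued while these paths stay bounded. Our results hold for every maximal solution, and the proofs show that it is global. For the rest of this section, $N=\infty$ and (A4) holds.

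\begin{remark}\label{rem:smooth}
The smoothed equation of \cite[Theorem~5]{KST} is
\begin{equation}\label{eq:smooth}
\tau\dot\lambda^k=-\sum_{\ell=k\pm1}u(d_{k\ell})(\lambda^k-\lambda^\ell),
\end{equation}
with $u<0$ below $\dm$ and $u>0$ above. It does not keep the weights apart. For $K=3$ and $z_k=\lambda^{k+1}_1-\lambda^k_1$ it gives $\tau\dot z_1=-2u(d_{12})z_1+u(d_{23})z_2$. This is negative if $z_1=0<z_2$ and $d_{23}<\dm$, so nearby ordered weights collide in finite time. For this reason we analyse the unsmoothed rule \eqref{eq:weights} and let all pairs repel.
\end{remark}

\subsection{Analysis of the weighted means}
We first show that the means follow the minimizers, however the weights move. The two lemmas adapt the quantitative Laplace principle and the mass estimate of Fornasier, Klock and Riedl \cite{FKR,FKRa} to a moving objective. Let $Q_r(z)=z+[-r,r]^d$.

\begin{lemma}\label{lem:laplace}
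For every $\varepsilon>0$ there are $r\in(0,1]$ and $\kappa>0$ such that, for all $\lambda\in\Lambda_0$, $\alpha>0$ and probability measures $\rho$,
\[
\rho\bigl(Q_r(\bar x(\lambda))\bigr)\ge\e^{1-\kappa\alpha}\quad\Longrightarrow\quad|v^\alpha_\lambda[\rho]-\bar x(\lambda)|\le\varepsilon .
\]
\end{lemma}
\begin{proof}
Put $a=\varepsilon/2$. By (A1), (A2) and compactness there is $c>0$ with $f_\lambda(x)-g(\lambda)\ge c|x-\bar x(\lambda)|$ whenever $|x-\bar x(\lambda)|\ge a$. Let $\kappa=ca/2$, and choose $r$ such that $f_\lambda-g(\lambda)\le\kappa$ on $Q_r(\bar x(\lambda))$ for all $\lambda$. The hypothesis forces $\kappa\alpha\ge1$, so $s\e^{-\alpha cs}\le a\e^{-2\kappa\alpha}$ for $s\ge a$. Splitting the integral at distance $a$ from $\bar x(\lambda)$ gives
\[
|v^\alpha_\lambda[\rho]-\bar x(\lambda)|\le a+\frac{a\e^{-2\kappa\alpha}}{\e^{-\kappa\alpha}\rho(Q_r(\bar x(\lambda)))}\le2a.\qedhere
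\]
\end{proof}

\begin{lemma}\label{lem:track}
There are constants $C_\varepsilon\ge C_1$, $\varepsilon\in(0,1]$, depending only on $\varepsilon,f,\sigma,\rho_0$, with the following property. If $\alpha_s\ge C_1(1+s)$ for all $s\le t$ and $\alpha_t\ge C_\varepsilon(1+t)$, then $|v^k_t-\bar x(\lambda^k_t)|\le\varepsilon$ for all $k$.
\end{lemma}
\begin{proof}
Suppose first that $|v^k|\le b+2$ on $[0,t)$, and take $r,\kappa$ from Lemma~\ref{lem:laplace}. Let $q(s)=(1-s^2/r^2)_+$ and $\zeta=q^3\in C^2(\rr)$. Then $|\zeta'|\le6q^2/r$ and $\zeta''=6q(4-5q)/r^2$. If $0<q\le1/2$, then $\zeta''\ge9q/r^2$, and for all $w\in\rr$
\[
-w\zeta'+\frac{\sigma^2}2w^2\zeta''\ge-\frac{(\zeta')^2}{2\sigma^2\zeta''}\ge-\frac{2}{\sigma^2}\,\zeta .
\]
If $q\ge1/2$ and $|w|\le W\coloneqq2b+3$, the left side is at least $-12(W/r+\sigma^2W^2/r^2)\zeta$.

For $z\in\bar x(\Lambda_0)$ put $\chi_z(x)=\prod_i\zeta(x_i-z_i)$. It\^o's formula and these bounds, with $w=x_i-v^k_i$, give a constant $C$ such that
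\[
\rho^k_t(Q_r(z))\ge\int\chi_z\dd\rho^k_t\ge\e^{-Ct}\int\chi_z\dd\rho_0\ge m\,\e^{-Ct}.
\]
Here $m=\min_z\int\chi_z\dd\rho_0$ is positive by (A4). Lemma~\ref{lem:laplace}, applied with $z=\bar x(\lambda^k_t)$, proves the claim for $C_\varepsilon\ge(1+C-\ln m)/\kappa$.

For $\varepsilon=1$, this argument gives $|v^k_s|\le b+1$ at every time $s\le t$ before which $|v^k|\le b+2$, including $s=0$. By continuity, the supposition therefore holds.
\end{proof}

\subsection{Analysis of the weights}
In this subsection we use only one property of the swarms, namely that
\begin{equation}\label{eq:error}
|f(v^k_t)-Y(\mu^k_t)|\le\eta\qquad\text{for all $k$ and $0\le t<T$,}
\end{equation}
where $T\le\infty$. Let $L_\phi$ be the Lipschitz constant of $\phi$, and fix $\eta_0>0$ with $2\phi(s)>KL_\phi s$ on $[0,3\eta_0]$. We write $\phi_{k\ell}=\phi(d_{k\ell})$. A set $I$ of swarms is \emph{isolated} if $\phi_{k\ell}=0$ on $[0,T)$ for all $k\in I$, $\ell\notin I$. In particular, the set of all swarms is isolated.

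\begin{lemma}[Expansion]\label{lem:expand}
Let \eqref{eq:error} hold with $\eta\le\eta_0$. Then the distances $|\mu^k-\mu^\ell|$ are bounded away from zero on $[0,T)$. For every isolated set $I$, the function $H_I=\sum_{k<\ell,\;k,\ell\in I}|\mu^k-\mu^\ell|$ satisfies
\begin{equation}\label{eq:H}
\tau\dot H_I\ge2\sum_{k<\ell,\;k,\ell\in I}\phi_{k\ell}\ge\tau\sum_{k\in I}|\dot\mu^k| .
\end{equation}
\end{lemma}
\begin{proof}
The map $a\mapsto a/|a|$ is the gradient of a convex function and hence monotone. For distinct $k,\ell,m$ this gives
\begin{equation}\label{eq:mono}
e_{k\ell}\cdot(e_{km}-e_{\ell m})\ge0 .
\end{equation}
Together with $|d_{km}-d_{\ell m}|\le d_{k\ell}$, we obtain
\[
\tau\ddt|\mu^k-\mu^\ell|=2\phi_{k\ell}+\sum_{m\ne k,\ell}e_{k\ell}\cdot(\phi_{km}e_{km}-\phi_{\ell m}e_{\ell m})\ge2\phi(d_{k\ell})-KL_\phi d_{k\ell}.
\]
Since $Y$ is uniformly continuous, there is $s_0>0$ such that $|\mu^k-\mu^\ell|\le s_0$ implies $d_{k\ell}\le3\eta_0$. The right side is then positive. Thus no distance falls below the minimum of $s_0$ and its initial value.

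Now let all indices run through $I$, and put $h^k=\nabla_{\mu^k}H_I=\sum_{m\neq k}e_{km}$. By \eqref{eq:mono}, $e_{k\ell}\cdot(h^k-h^\ell)\ge2$. Since $\phi_{k\ell}$ is symmetric and $e_{k\ell}$ is antisymmetric,
\[
\tau\dot H_I=\sum_{k<\ell}\phi_{k\ell}\,e_{k\ell}\cdot(h^k-h^\ell)\ge2\sum_{k<\ell}\phi_{k\ell}.
\]
The second inequality in \eqref{eq:H} is the triangle inequality.
\end{proof}

Although \eqref{eq:H} is a lower bound on the expansion, it also leads to upper bounds on the weights. The idea is to compare $H_I$ with a quantity that grows more slowly in time but faster at infinity.

\begin{lemma}[Confinement]\label{lem:confine}
Let \eqref{eq:error} hold with $\eta\le\eta_0$, and let $I$ be isolated with $|I|\le n$. Let $G\colon E\to\rr$ be convex with $G(\mu)\ge\gamma|\mu|-c$. Suppose that $|\xi-\xi'|\le\delta$ for all $\xi\in\partial G(\mu^k)$ and $\xi'\in\partial G(\mu^\ell)$ whenever $\phi_{k\ell}>0$, where $\delta>0$ and $(n-1)\delta<2\gamma$. Then
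\[
\sum_{k\in I}|\mu^k_t|\le\frac{\sum_{k\in I}(G(\mu^k_0)+c)}{\gamma-(n-1)\delta/2}\qquad\text{for all }t<T .
\]
\end{lemma}
\begin{proof}
For almost every $t$ we have $\ddt G(\mu^k)=\xi^k\cdot\dot\mu^k$ for every $\xi^k\in\partial G(\mu^k)$. With indices in $I$, \eqref{eq:H} gives
\[
\ddt\sum_kG(\mu^k)=\frac1\tau\sum_{k<\ell}\phi_{k\ell}\,e_{k\ell}\cdot(\xi^k-\xi^\ell)\le\frac\delta2\dot H_I .
\]
Integrate, and use $0\le H_I\le(n-1)\sum_k|\mu^k|$ and the lower bound on $G$.
\end{proof}

The last lemma will show that small groups of weights cannot travel far.

\begin{lemma}\label{lem:ladder}
Let $x^1,\dots,x^n$ be real $C^1$ functions on $[0,T)$ and let $\delta>0$. Suppose that, for all $k$ and $t$, $\dot x^k(t)>0$ is possible only if $0<x^k(t)-x^\ell(t)\le\delta$ for some $\ell$. Then $x^k(t)\le x^k(0)+(n-1)\delta$ for all $k$ and $t$.
\end{lemma}
\begin{proof}
Fix $k$. Let $u_j(t)$ be the minimum of $x^k(t)$ and the $j$-th smallest of $x^1(t),\dots,x^n(t)$. We prove $u_j\le x^k(0)+(j-1)\delta$ by induction on $j$. This suffices, because $u_n=x^k$.

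The bound holds at time zero. Suppose that $u_j(t)$ exceeds it. If $j=1$, no value $x^\ell(t)$ lies below $u_j(t)$. If $j>1$, every value below $u_j(t)$ is at most $u_{j-1}(t)$, which is less than $u_j(t)-\delta$ by induction. In both cases, all $x^\ell$ with $x^\ell(t)=u_j(t)$ have $\dot x^\ell(t)\le0$. The function $u_j$ is locally Lipschitz, and almost everywhere its derivative is one of these derivatives. So $u_j$ does not increase while it is above the bound, and hence never exceeds it.
\end{proof}

\subsection{Diverse approximation for any number of objectives}
Separation requires room on the front. We measure the range of the repulsion in the simplex by
\[
\omega(s)=\max\bigl\{|\lambda-\lambda'|:\lambda,\lambda'\in\Lambda_0,\ |y(\lambda)-y(\lambda')|\le s\bigr\}.
\]
This function is nondecreasing and, by compactness, right-continuous. Consider the following two conditions.
\begin{enumerate}[({C}1)]
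\item $p=2$, and the front contains $K$ points with mutual distances greater than $\dm$.
\item There is an integer $n\ge1$ with $(n-1)\,\omega(\dm)<2/\sqrt{p(p-1)}$, and a partition of the swarms into groups of size at most $n$, such that $|\lambda^k_0-\lambda^\ell_0|>4pn\,\omega(\dm)$ whenever $k$ and $\ell$ lie in different groups.
\end{enumerate}
With $n=K$ and a single group, (C2) puts no restriction on the initial weights.

\begin{theorem}\label{thm:main}
Let (A1)--(A4) hold, let $N=\infty$, and let $p,K\ge2$ and $\sigma,\tau>0$ be arbitrary. There is a constant $C$, independent of $\tau$, such that the following holds for \eqref{eq:swarm}--\eqref{eq:weights} whenever
\begin{equation}\label{eq:alpha}
\alpha\equiv\infty,\qquad\text{or}\qquad\alpha_t\ge C(1+t)\text{ for all $t$ and }\alpha_t/t\to\infty .
\end{equation}
\begin{enumerate}[(i)]
\item The solution is global, and the weights never meet.
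\item If the weights stay in a compact subset of $\Lambda$, they converge along paths of finite length to limits $\lambda^k_*\in\Lambda$. Each $\rho^k_t$ converges in the Wasserstein distance $W_1$ to the Dirac measure at the efficient point $\bar x(\lambda^k_*)$, and
\[
|f(\bar x(\lambda^k_*))-f(\bar x(\lambda^\ell_*))|\ge\dm\qquad\text{for all }k\ne\ell .
\]
\item Under (C1) or (C2), the weights do stay in a compact subset of $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\eta\in(0,\eta_0]$; further smallness conditions, independent of $\tau$, appear in the proof of (iii). By Lemma~\ref{lem:track} and the continuity of $f$, we can choose $C$ so that the means are bounded, \eqref{eq:error} holds with $T=\infty$, and
\begin{equation}\label{eq:vanish}
v^k_t-\bar x(\lambda^k_t)\to0\qquad\text{as }t\to\infty .
\end{equation}
Lemma~\ref{lem:expand} now gives (i).

(ii) Apply \eqref{eq:H} to the set of all swarms. Since $H_I$ is bounded, all $\phi_{k\ell}$ and $|\dot\mu^k|$ are integrable on $[0,\infty)$. Thus the weights converge in $\Lambda$ along paths of finite length, and $v^k_t\to x^k_*\coloneqq\bar x(\lambda^k_*)$ by \eqref{eq:vanish}. The integrable function $\phi_{k\ell}$ converges to $\phi(|f(x^k_*)-f(x^\ell_*)|)$, so this limit is zero. By (A3), this is the asserted separation.

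Fix $\theta>0$, a swarm and a coordinate. Let $Z$ and $w$ denote this coordinate of $X^k_t-x^k_*$ and of $v^k_t-x^k_*$, and put $h=\sqrt{\theta^2+Z^2}$. For large $t$ we have $|w|\le\theta$, so $(Z-w)^2\le2h^2$. The It\^o drift of $h$ is then
\[
-\frac{(Z-w)Z}{h}+\frac{\sigma^2\theta^2(Z-w)^2}{2h^3}\le-h+(2+\sigma^2)\theta .
\]
Hence $\limsup_t\mathbb E|Z|\le(2+\sigma^2)\theta$. Letting $\theta\to0$ proves convergence in $W_1$.

(iii) By \eqref{eq:error},
\begin{equation}\label{eq:contact}
\phi_{k\ell}>0\quad\Longrightarrow\quad|Y(\mu^k)-Y(\mu^\ell)|<\dm+2\eta .
\end{equation}

\emph{Assume (C1).} Identify $E$ isometrically with $\rr$ so that $\pi_1$ is increasing. If $\lambda_1<\lambda_1'$ and $\Delta=y(\lambda')-y(\lambda)$, optimality gives $\lambda\cdot\Delta\ge0\ge\lambda'\cdot\Delta$, and therefore $\Delta_1\le0\le\Delta_2$. Both components of $Y$ are thus monotone, and $|Y(a)-Y(a')|$ does not decrease when the interval $[a,a']$ is enlarged.

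By (C1) and continuity, for small $\eta$ there are real numbers $a_1<\dots<a_K$ with $|Y(a_{j+1})-Y(a_j)|>\dm+2\eta$. By \eqref{eq:contact}, the closed interval between two interacting weights contains at most one $a_j$. Lemma~\ref{lem:confine} therefore applies with
\[
G(\mu)=\frac12\sum_{j=1}^K|\mu-a_j|,\qquad\gamma=\frac K2,\qquad\delta=1,\qquad n=K,
\]
and the $\mu^k$ are bounded.

\emph{Assume (C2).} For small $\eta$, the strict inequalities in (C2) remain true with $\delta=\omega(\dm+2\eta)$ in place of $\omega(\dm)$. By \eqref{eq:contact}, interacting swarms satisfy $|\lambda^k-\lambda^\ell|\le\delta$. Let $T$ be the first time at which this inequality holds for two swarms of different groups. The groups are isolated on $[0,T)$. Since $\ln\pi_i$ is concave on $E$,
\[
\tau\ddt\ln\lambda^k_i=\sum_{\ell\ne k}\phi_{k\ell}\,\nabla\ln\pi_i(\mu^k)\cdot e_{k\ell}\le\sum_{\ell\ne k}\phi_{k\ell}\,\frac{\ln\lambda^k_i-\ln\lambda^\ell_i}{|\mu^k-\mu^\ell|}.
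\]
So $\lambda^k_i$ can increase only if $0<\lambda^k_i-\lambda^\ell_i\le\delta$ for some $\ell$ in the same group. Lemma~\ref{lem:ladder} yields $\lambda^k_i(t)\le\lambda^k_i(0)+(n-1)\delta$ for every $i$. The entries sum to one, and hence $|\lambda^k_t-\lambda^k_0|\le2p(n-1)\delta$. Weights of different groups thus stay more than $4p\delta$ apart, which forces $T=\infty$.

Finally, apply Lemma~\ref{lem:confine} to each group with $G(\mu)=\ln\sum_i\e^{\mu_i}$. We have $\nabla G(\mu^k)-\nabla G(\mu^\ell)=\lambda^k-\lambda^\ell$, and
\[
G(\mu)\ge\max_i\mu_i\ge\frac{|\mu|}{\sqrt{p(p-1)}},
\]
because the simplex $\{\mu\in E:\max_i\mu_i\le1\}$ has vertices of norm $\sqrt{p(p-1)}$. The requirement $(n-1)\delta<2\gamma$ is the first inequality of (C2).
\end{proof}

For three objectives, the initial weights in \cite{KST} are drawn uniformly from the simplex. The smallest distance between $K$ such weights is typically of order $K^{-2/(p-1)}$. The dynamics achieves a separation close to the square root of this.

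\begin{corollary}\label{cor:random}
Suppose that $|\lambda-\lambda'|\le L|y(\lambda)-y(\lambda')|$ on $\Lambda_0$. There is $c_p>0$, depending only on $p$, such that (C2), and with it the conclusion of Theorem~\ref{thm:main}(ii), holds
\begin{enumerate}[(a)]
\item for all distinct initial weights, if $L\dm\le c_p/K$;
\item with probability at least $1-1/K$ for independent uniform initial weights, if
\[
L\dm\le c_p\,K^{-1/(p-1)}/\ln K .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\omega(\dm)\le L\dm$. For (a), take $n=K$. For (b), take $n=\lceil2\ln K\rceil\le4\ln K$, so that the first inequality of (C2) holds for small $c_p$. Join two swarms if their initial weights are within distance $16pc_pK^{-1/(p-1)}\ge4pn\,\omega(\dm)$, and let the groups be the connected components. For small $c_p$, every ball of this radius has probability at most $q=\e^{-2}/K$. A component with more than $n$ vertices contains a tree on $n+1$ vertices. By Cayley's formula, the expected number of these trees is at most
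\[
\binom K{n+1}(n+1)^{n-1}q^n\le K(\e Kq)^n=K\e^{-n}\le\frac1K .\qedhere
\]
\end{proof}

\begin{remark}[Sharpness]
For $p=2$, the conclusion of Theorem~\ref{thm:main}(ii) exhibits $K$ points on the front at mutual distances at least $\dm$. So (C1) is necessary, apart from the case of equality.

The order in (a) is optimal if $y$ is also Lipschitz, with constant $L'$ say. Logarithmic weights that start on a line stay on it. Along a line each $\pi_i$ is log-concave and so has variation at most $2$. The image of the line under $Y$ therefore has length at most $2pL'$, and separation requires $(K-1)\dm\le2pL'$.

The order in (b) is optimal up to the logarithm, for any method. The difference of two points of the front has entries of both signs, so its length is comparable to that of its projection onto $E$. Since the front is bounded, comparing volumes in $E$ gives $\dm=O(K^{-1/(p-1)})$.
\end{remark}

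\subsection{Attraction between neighbours}
For $p=2$, the force $u$ in \cite{KST} also pulls distant neighbours together. To include this, let $\psi\colon[0,\infty)\to[0,\infty)$ be Lipschitz, with $\psi(s)>0$ if and only if $s>\dm$. We identify $E$ with $\rr$ as above, number the swarms so that $\mu^1_0<\dots<\mu^K_0$, and consider
\begin{equation}\label{eq:attr}
\tau\dot\mu^k=\sum_{\ell\ne k}\phi(d_{k\ell})e_{k\ell}-\sum_{|\ell-k|=1}\psi(d_{k\ell})e_{k\ell}.
\end{equation}
The Morse profile of \cite{KST} is obtained by writing $u=\psi-\phi$. Of the matrix conditions there, only one consequence is needed, the injectivity of $y$.

\begin{theorem}\label{thm:attr}
Let (A1)--(A4) and (C1) hold, let $N=\infty$, and let $y$ be injective. For all $\sigma,\tau>0$, under \eqref{eq:alpha} with a suitable $C$ independent of $\tau$, the weights of \eqref{eq:swarm}, \eqref{eq:attr} never meet. They converge to the unique ordered configuration $\mu_*$ with
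\[
\sum_k\mu^k_*=\sum_k\mu^k_0\qquad\text{and}\qquad|Y(\mu^{k+1}_*)-Y(\mu^k_*)|=\dm\quad(1\le k<K).
\]
Each $\rho^k_t$ converges in $W_1$ to the Dirac measure at $\bar x(\pi(\mu^k_*))$.
\end{theorem}
\begin{proof}
As before, we may assume \eqref{eq:error} with $\eta=\eta_0$, and \eqref{eq:vanish}. The proof of Lemma~\ref{lem:expand} still excludes collisions. Indeed, close neighbours do not attract each other, since $3\eta_0<\dm$, and attraction by their other neighbours pulls them apart. Hence $\mu_t$ stays ordered and lies in the hyperplane $P=\{\sum_k\mu^k=\sum_k\mu^k_0\}$.

Extend $Y$ continuously to $[-\infty,\infty]$ and put $D(a,a')=|Y(a)-Y(a')|$. By monotonicity and injectivity, $D$ increases strictly when $[a,a']$ is enlarged. By (C1), there is $a^*\in\rr$ with $D(a^*,\infty)=\dm$. For $a\le a^*$, define $S(a)>a$ by $D(a,S(a))=\dm$. Then $S$ is an increasing homeomorphism from $[-\infty,a^*]$ onto $[S(-\infty),\infty]$. It has no fixed point, so the iterates of $-\infty$ pass $a^*$ after finitely many steps.

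We use the classical construction for Abel's equation. Choose an increasing homeomorphism $\Theta\colon[-\infty,S(-\infty)]\to[0,1]$ and extend it by $\Theta(S(a))=\Theta(a)+1$. This gives a bounded, continuous, strictly increasing function on $[-\infty,\infty]$ with
\begin{equation}\label{eq:abel}
\operatorname{sign}\bigl(\Theta(a')-\Theta(a)-1\bigr)=\operatorname{sign}\bigl(D(a,a')-\dm\bigr)\qquad(a\le a').
\end{equation}
By (C1), $\Theta(\infty)-\Theta(-\infty)>K-1$. After adding a constant, $\Theta(-\infty)<1$ and $\Theta(\infty)>K$. Therefore
\[
\Phi(\mu)=\sum_{k=1}^K\int_0^{\mu^k}(\Theta(a)-k)\dd a
\]
is strictly convex and coercive. Write $\Theta_k=\Theta(\mu^k)$. The unique minimizer of $\Phi$ on $P$ is characterized by $\Theta_{k+1}-\Theta_k=1$ for all $k$. By \eqref{eq:abel}, it is the configuration $\mu_*$ of the statement.

By \eqref{eq:attr} and \eqref{eq:vanish}, $\tau\dot\Phi=-J(\mu_t)+o(1)$ as $t\to\infty$, where
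\[
J(\mu)=\sum_{k<\ell}\phi\bigl(D(\mu^k,\mu^\ell)\bigr)(\ell-k-\Theta_\ell+\Theta_k)+\sum_{k<K}\psi\bigl(D(\mu^k,\mu^{k+1})\bigr)(\Theta_{k+1}-\Theta_k-1).
\]
Let $M$ be the closure in $[-\infty,\infty]^K$ of the ordered points of $P$. The function $J$ is continuous on the compact set $M$. By \eqref{eq:abel}, all its terms are nonnegative, and $J=0$ forces $\Theta_{k+1}-\Theta_k=1$ for all $k$. A point of $M$ with an infinite entry has $\mu^1=-\infty$ and $\mu^K=\infty$, so $\Theta_K-\Theta_1>K-1$. Hence $\mu_*$ is the only zero of $J$ in $M$.

For each $\theta>0$, it follows that $J$ has a positive lower bound on the ordered points of $P$ with $\Phi\ge\Phi(\mu_*)+\theta$. Thus $\Phi(\mu_t)\to\Phi(\mu_*)$ and $\mu_t\to\mu_*$. The swarms converge as in Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Example for the assumptions}
Let $d\ge p$, and let $a_1,\dots,a_p\in\rr^d$ be orthonormal. Let $h\ge0$ be locally Lipschitz and vanish on their convex hull. The objectives
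\[
f_i(x)=\tfrac12|x-a_i|^2+h(x)
\]
may be nonsmooth and have infinitely many local minima. We find $\bar x(\lambda)=\sum_i\lambda_ia_i$ and $y_i(\lambda)=\frac12(1+|\lambda|^2)-\lambda_i$. Thus (A1) and (A2) hold, $y$ is Lipschitz, and $(\lambda-\lambda')\cdot(y(\lambda)-y(\lambda'))=-|\lambda-\lambda'|^2$. Corollary~\ref{cor:random} applies with $L=1$ for all $p$ and $K$.

\section{MSCBO with constant inverse temperature}\label{sec:fixed}

For constant $\alpha$, $N=\infty$ and arbitrary $\sigma$, the proof of Theorem~\ref{thm:main} gives a result on a long finite interval. Assume (A4) and either (C1) or (C2), and let $\varepsilon$ be small. Up to time $T=\alpha/C_\varepsilon-1$, all means lie within $\varepsilon$ of the efficient set. Lemmas~\ref{lem:expand} and~\ref{lem:confine} bound $\int_0^T\sum_{k<\ell}\phi_{k\ell}\dd t$ by $\tau C'$, with $C'$ independent of $\alpha$ and $\tau$. For $d'<\dm$, the times $t\le T$ at which some $d_{k\ell}\le d'$ therefore have measure at most $\tau C'/\min_{[0,d']}\phi$.

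We now pass to $t\to\infty$, as asked for in the remark after \cite[Theorem~5]{KST}, and also allow finitely many particles. As in the fixed-weight result \cite[Theorem~3]{KST}, the noise must be small in terms of $\alpha$. The swarms are then close to shrinking copies of their initial states. We choose these wide enough that the weights settle before the swarms collapse.

\begin{theorem}\label{thm:fixed}
Let (A1)--(A3) hold, let $y$ be locally Lipschitz on $\Lambda$, and let $\tau>0$. Consider \eqref{eq:weights} under (C1) or (C2), or \eqref{eq:attr} under (C1) with $y$ injective. Let $x^1_*,\dots,x^K_*$ be the separated efficient points reached for $\alpha\equiv\infty$, and let $\varepsilon,\beta\in(0,1)$. Let $\rho_0$ be uniform on the ball $\{|x|\le R\}$, with $R$ sufficiently large.

Then there are $\alpha_0$ and $N_0$, and for every constant $\alpha\in[\alpha_0,\infty)$ a number $\sigma_0>0$, such that the following holds for $0<\sigma\le\sigma_0$ and $N_0\le N\le\infty$. With probability at least $1-\beta$, every $\rho^k_t$ converges exponentially fast in $W_2$ to a Dirac measure at a point $\tilde x^k$ with $|\tilde x^k-x^k_*|\le3\varepsilon$.
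\end{theorem}

\begin{proof}
We omit the index $k$ where possible; all choices are made for all swarms at once.

\emph{Step 1: the reference solution.} Mark the solution for $\alpha\equiv\infty$ by hats, and put $\hat x_t=\bar x(\hat\lambda_t)$. Define $m$ and $\hat m$ by
\[
\dot m=v-m,\qquad\dot{\hat m}=\hat x-\hat m,\qquad m_0=\hat m_0=0 .
\]
Both $\hat x_t$ and $\hat m_t$ are bounded by $b$ and tend to $x_*$. Choose $T_0$ after which both are within $\varepsilon/4$ of $x_*$. Let $R\ge(2b+1)\e^{T_0}$, and define $T>T_0$ by $R\e^{-T}=\varepsilon$. Then
\[
|\hat x_t-\hat m_t|\le R\e^{-t}-\varepsilon/2\qquad(0\le t\le T).
\]
The reference weights do not meet, and $f$ and $Y$ are locally Lipschitz. Gronwall's inequality and the continuity of $\bar x$ therefore give $\theta\in(0,1/3)$ with the following property. If $t\le T$ and
\begin{equation}\label{eq:boot}
|v^k-\bar x(\lambda^k)|\le3\theta\quad\text{on $[0,t]$ for all }k,
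\end{equation}
then the weights do not meet on $[0,t]$, $|\bar x(\lambda_t)-\hat x_t|\le\varepsilon/4$, and $|m_t-\hat m_t|\le\varepsilon/4$. In particular,
\begin{equation}\label{eq:inside}
|\bar x(\lambda_t)-m_t|\le R\e^{-t}.
\end{equation}

\emph{Step 2: choice of $N_0$ and $\alpha_0$.} Take $r,\kappa$ from Lemma~\ref{lem:laplace} for the accuracy $\theta$. Apply the law of large numbers to the cubes $Q_{r/2}$ around a finite $r/2$-net of the ball. This gives $q>0$ and $N_0$ such that, for $N\ge N_0$ and with probability at least $1-\beta/2$, we have $\rho^k_0(Q_r(z))\ge q$ for all $k$ and $|z|\le R$.

Let $\nu_t$ be the image of the swarm's initial measure under $x\mapsto m_t+\e^{-t}x$. On the above event, \eqref{eq:inside} implies $\nu_t(Q_r(\bar x(\lambda_t)))\ge q$. For $\alpha\ge\alpha_0\coloneqq(1-\ln q)/\kappa$, it therefore implies
\begin{equation}\label{eq:nu}
|v^\alpha_{\lambda_t}[\nu_t]-\bar x(\lambda_t)|\le\theta .
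\end{equation}

\emph{Step 3: the effect of the noise.} Fix $\alpha\ge\alpha_0$. Both $X_t-m_t$ and $X_t-m_t-\e^{-t}X_0$ solve
\[
\dd Z=-Z\dd t+\sigma\diag(X-v)\dd B .
\]
Let $V_t$ and $U_t$ be the averages of their squared norms over the swarm, or the expectations if $N=\infty$. Put $A=2KR^2/\beta$, and let $T^*$ be the first time at which $|m_t|\ge b+4$ or $V_t\ge2A$ for some swarm.

Before $T^*$, at least half of the mass of $\rho_t$ lies in the ball of radius $b+4+2\sqrt A$ about the origin. Hence $\int\e^{-\alpha(f_\lambda-g(\lambda))}\dd\rho_t\ge1/\Gamma$, with $\Gamma$ independent of $\lambda,\sigma,N,t$. Jensen's inequality gives $|v_t-m_t|^2\le\Gamma V_t$. Put $s=2\sigma^2(1+\Gamma)$ and assume $s\le1/2$. The It\^o drifts of $V$ and $U$ are at most $-2V+sV$ and $-2U+sV$. Consequently
\[
\e^t\bigl(V_t+U_t/(2s)\bigr),
\]
stopped at $T^*$, is a nonnegative supermartingale with initial value at most $R^2$. By the maximal inequality, with probability at least $1-\beta/2$ all swarms satisfy
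\begin{equation}\label{eq:VU}
V_t\le A\e^{-t},\qquad W_2(\rho_t,\nu_t)^2\le U_t\le2sA\qquad(t\le T^*).
\end{equation}
From now on we work on this event and that of Step~2.

The functions $\e^{-\alpha f_\lambda(x)}$ and $x\e^{-\alpha f_\lambda(x)}$ are continuous on $\Lambda_0\times\rr^d$ and vanish at infinity, so they are bounded and uniformly continuous. The normalizing integrals for $\rho_t$ and $\nu_t$ are bounded below up to $T^*$. Thus \eqref{eq:VU} implies
\begin{equation}\label{eq:osigma}
|v_t-v^\alpha_{\lambda_t}[\nu_t]|\le o_\sigma\qquad(t\le T^*),
\end{equation}
where $o_\sigma$ is deterministic, independent of $N$ and $t$, and tends to zero with $\sigma$. We require $o_\sigma\le\theta$.

\emph{Step 4: tracking and collapse.} At $t=0$, \eqref{eq:inside} holds, and hence so does \eqref{eq:boot}. As long as \eqref{eq:boot} holds and $t\le\min\{T,T^*\}$, the estimates \eqref{eq:nu} and \eqref{eq:osigma} improve its right side to $2\theta$. By continuity, \eqref{eq:boot} holds up to $\min\{T,T^*\}$. On this interval $|m_t|\le b+1$ and $V_t\le A$. Therefore $T^*>T$ and $|m_T-x_*|\le\varepsilon/2$.

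For $T\le t\le T^*$, the measure $\nu_t$ is supported within distance $R\e^{-t}$ of $m_t$. Whatever the weights do, Step~3 gives
\[
|\dot m_t|=|v_t-m_t|\le\min\bigl\{R\e^{-t}+o_\sigma,\ \sqrt{\Gamma A}\,\e^{-t/2}\bigr\}.
\]
By dominated convergence, the integral of the right side over $[T,\infty)$ is at most $2R\e^{-T}=2\varepsilon$ for small $\sigma$. This fixes $\sigma_0$. We obtain $|m_t-x_*|\le3\varepsilon$, so $|m_t|\le b+3$ and $T^*=\infty$. Finally, $m_t$ converges exponentially fast to a point $\tilde x$ with $|\tilde x-x_*|\le3\varepsilon$, and $W_2(\rho_t,\delta_{m_t})^2=V_t\le A\e^{-t}$.
\end{proof}

\begin{remark}
Conditions (C1) and (C2) survive a small increase of $\dm$. Running the method with a slightly larger range and taking $\varepsilon$ small therefore gives $|f(\tilde x^k)-f(\tilde x^\ell)|\ge\dm$ exactly. Moreover, the weight equation enters the proof only in Step~1. The theorem thus also holds for the smoothed equation \eqref{eq:smooth}, stopped at the boundary of $\Lambda$, whenever its weights for $\alpha=\infty$ remain distinct, stay in $\Lambda$ and converge there.
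\end{remark}

\section{Comparison to other weight adaption schemes}\label{sec:comparison}

Apart from \cite{KST}, the closest work is the single-swarm method of Borghi, Herty and Pareschi \cite{BHP}. They show approach to the front on a finite time interval when the weights move slowly. They also show decay of a diversity energy in a reduced biobjective model whose front is the simplex. Their rule for $p\ge3$ is the analogue of \eqref{eq:weights} on the simplex, and it is tested numerically in \cite{Bor}. Athanasiades and Duncan \cite{AD} combine a repulsive update of logarithmic weights with a gradient method. Their tracking estimate is local and does not give convergence of the weights. In contrast to Theorem~\ref{thm:main}, these works do not prove a lower bound on the distances produced by the repulsion.

The methods SURF \cite{SURF} and SURFACE \cite{SURFACE} reconstruct the front from the current solutions and then redistribute all weights. For general $p$, SURFACE matches a target distribution up to an error $O(K^{-2/(p-1)})$. It assumes $C^{3,1}$ objectives, a nondegenerate parametrization, large $K$ and a contracting inner solver. That guarantee concerns coverage by a different algorithm, and neither it nor ours implies the other. Our theorems give an exact minimal distance from pairwise forces alone, with no differentiability of the objectives.

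Dispersion by finite-range repulsion is also studied in multi-agent control \cite{DK}. There the size and the direction of the force are measured in the same space, so the difficulty addressed by Lemma~\ref{lem:expand} does not arise.

\section{Conclusion and outlook}

Repelling weights lead MSCBO to separated Pareto points for any number of objectives, with no separation of time scales and no symmetry conditions on the front. The admissible distance is sharp for two objectives. For more objectives and a bi-Lipschitz front, it is of optimal order for arbitrary initial weights, and optimal up to a logarithm for random ones.

We do not know whether this logarithm can be removed. For constant $\alpha$ and noise that is not small, we control only times of order $\alpha$. Finally, (A2) excludes fronts with dents, and an analysis of the penalization that \cite{KST} propose for such fronts remains open.

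\end{document}
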